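\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\evec}{{\bf e}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\zerovec}{{\bf 0}}
\newcommand{\onevec}{{\bf 1}}
\newcommand{\rng}[2]{\llbracket #1,#2\rrbracket}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Exact Minimum Number of Observation Nodes of Generic Leaky-ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many nodes of a Leaky rectified linear unit (Leaky-ReLU) network must be measured to recover every initial state, for an arbitrary underlying graph and almost all weights and biases. Sun, Ching, Azuma, and Akutsu showed that $N+\lfloor (K-1)(n-N)/K\rfloor$ observation nodes always suffice, where $n$ is the number of nodes, $K$ is the maximum indegree, and $N$ is the number of strongly connected components without outgoing edges. We prove that the minimum is never smaller than $n+N-\nu$, where $\nu$ is the matching number of an associated bipartite graph, and that it equals this value outside a proper algebraic set of parameters. For example, on a strongly connected $K$-regular graph, one node suffices for almost all parameters. The minimum is achieved with horizon $4n^2$, and we show that a quadratic horizon is necessary on some graphs for an open set of parameters. For controllability, the same formula, applied to the reversed graph, is a lower bound for all parameters and is attained on a nonempty open set of weights. However, it can fail on another open set. The observability formula extends to injective piecewise-linear activation functions with finitely many pieces.
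\end{abstract}

\section{Introduction}
The cost of monitoring or steering a dynamical network grows with the number of nodes that carry sensors or actuators. It is therefore important to know the smallest number of nodes from which a network is observable or controllable. A bound for a whole class of networks describes the most difficult member of the class. For a particular network, one would like to know the exact number and to find an optimal set of nodes efficiently.

For networks defined by activation functions, class-wide bounds have recently been obtained. Sun, Ching, and Akutsu \cite{sunrelu} proved that a ReLU network with state space $\R^n$ needs at least $n/2$ observation nodes. For Leaky-ReLU networks with maximum indegree $K$, Sun, Ching, Azuma, and Akutsu \cite[Theorem 2]{sun} proved that
\begin{equation}\label{eq:old}
N+\left\lfloor\frac{(K-1)(n-N)}{K}\right\rfloor
\end{equation}
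observation nodes suffice, where $N$ counts the strongly connected components without outgoing edges. They gave networks that attain \eqref{eq:old}, special networks that are observable from one node, and corresponding statements for control nodes. They also found by exhaustive enumeration that small random networks need far fewer nodes than \eqref{eq:old}.

For linear networks, the exact answer for almost all weights is classical. Lin's theory of structural controllability \cite{lin,dion} characterizes the feasible node sets by a reachability condition and a matching condition, and a smallest such set can be found by bipartite matching \cite{liu,pequito}. For nonlinear networks, graph conditions are available when the update functions themselves may be perturbed \cite{joly,angulo}. For recurrent neural networks with a fixed activation function, the criterion of Albertini and Sontag \cite{albertini} uses external inputs and a linear independence property that Leaky-ReLU lacks.

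These results do not decide the observability of Leaky-ReLU networks. Such a network is a piecewise-affine system, and observability of a piecewise-affine system cannot be inferred from that of its pieces \cite{bemporad}. Two trajectories may pass through different pieces and still produce the same output. This must be excluded for all pairs of initial states, although only the finitely many weights and biases can be varied.

The contributions of this paper are the following. Here, ``almost all'' means all outside the zero set of a nonzero polynomial.
\begin{itemize}
\item[(i)] For every graph and almost all weights and biases, we prove that a Leaky-ReLU network is globally observable from a node set if and only if the set satisfies Lin's two conditions (Theorem~\ref{thm:main}). This replaces \eqref{eq:old} by an exact formula that is computable in polynomial time. The formula is a lower bound for all parameters. The exceptional set cannot be omitted (Proposition~\ref{prop:gap}).
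\item[(ii)] We show that horizon $4n^2$ suffices in (i). We also construct networks with $K=2$ whose optimal observation node needs a horizon larger than $n^2/9$ on an open set of parameters (Proposition~\ref{prop:horizon}).
\item[(iii)] For every graph, we determine the best-case number of control nodes and show that it is attained on an open set of weights (Theorem~\ref{thm:control}). A four-node example shows that it need not be attained for almost all weights (Proposition~\ref{prop:nodual}).
\item[(iv)] We extend Theorem~\ref{thm:main} to weights of either sign and to node-dependent injective piecewise-linear activation functions with finitely many pieces (Theorem~\ref{thm:ext}).
\end{itemize}

\section{Problem Formulation}
We write $\rng{a}{b}$ for the set of integers from $a$ to $b$, and $\evec_i$ for the $i$-th unit vector. For a vector or matrix $X$, the rows indexed by a set $S$ form $X_S$. The $i$-th diagonal entry of a diagonal matrix $D$ is $D_i$.

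Let $G=(V,E)$ be a directed graph on $V=\rng{1}{n}$, possibly with self-loops. Fix $\alpha\in(0,1)$, and let $\rho(s)=\max(s,\alpha s)$ act componentwise. As in \cite{sun}, a Leaky-ReLU network on $G$ is the system
\begin{equation}\label{eq:net}
\xvec(t+1)=\rho\bigl(A\xvec(t)+\bvec\bigr),\qquad \xvec(t)\in\R^n,
\end{equation}
where $\bvec\in\R^n$, and $A=(a_{i,j})$ has $a_{i,j}>0$ if $(j,i)\in E$ and $a_{i,j}=0$ otherwise. We identify the set of these matrices with $\R_{>0}^E$. A property holds for \emph{almost all} parameters if it holds outside the zero set of a nonzero real polynomial, which may depend on $G$ and $\alpha$. Such a zero set is closed and has measure zero.

Following \cite{sun}, a strongly connected component (SCC) that no edge leaves is called a \emph{top SCC}, and $N$ is the number of top SCCs. We call a set $S\subseteq V$ \emph{admissible} if it satisfies Lin's conditions:
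\begin{description}
\item[(A1)] every node has a directed path, possibly of length zero, to a node of $S$; equivalently, $S$ meets every top SCC;
\item[(A2)] there is an injective map $\pi:V\setminus S\to V$ with $(j,\pi(j))\in E$ for all $j\in V\setminus S$.
\end{description}
Let $B(G)$ be the following bipartite graph. Its left side is $V$, and its right side consists of a copy of $V$ and one vertex for each top SCC. A left vertex $j$ is joined to the copy of $i$ if $(j,i)\in E$, and to a top SCC $C$ if $j\in C$. Let $\nu(G)$ be the size of a maximum matching of $B(G)$, and define
\[
\mu(G)=n+N-\nu(G).
\]

We study two quantities.
\begin{itemize}
\item \textbf{The minimum number of observation nodes.} The network is \emph{observable from $S$} if the sequence $\xvec_S(t)$, $t\ge0$, determines $\xvec(0)$ among all states in $\R^n$. It is observable \emph{with horizon $T$} if the terms with $t\in\rng{0}{T}$ suffice. Let $m_{\rm o}(A,\bvec)$ be the smallest size of a set from which the network is observable.
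\item \textbf{The minimum number of control nodes.} For $i\in S$, replace the $i$-th equation of \eqref{eq:net} by $x_i(t+1)=u_i(t)$, where $u_i(t)\in\R$ is free. The network is \emph{controllable from $S$} if every state can be steered to every state in finitely many steps. Let $m_{\rm c}(A,\bvec)$ be the smallest size of such a set.
\end{itemize}

\section{Exact Value of the Minimum Number of Observation Nodes}\label{sec:obs}
In this section, we determine $m_{\rm o}(A,\bvec)$ for almost all parameters.

The following three-node network shows the main difficulty:
\begin{eqnarray*}
x_1(t+1)&=&\rho(a_{1,2}x_2(t)+a_{1,3}x_3(t)+b_1),\\
x_i(t+1)&=&\rho(a_{i,i}x_i(t)+b_i),\qquad i=2,3.
\end{eqnarray*}
The procedure of \cite{sun} solves one update equation for one unknown at a time, and it selects two nodes here. Suppose instead that only node 1 is observed. If the slopes $d_2,d_3\in\{\alpha,1\}$ used by nodes 2 and 3 in the first step were known, then $\rho^{-1}(x_1(1))$ and $\rho^{-1}(x_1(2))$ would give two linear equations for $x_2(0)$ and $x_3(0)$. Their determinant $a_{1,2}a_{1,3}(d_3a_{3,3}-d_2a_{2,2})$ is nonzero for almost all weights. However, the slopes depend on the unknown state. Our main step is to show that, for almost all parameters, two trajectories with the same output must use the same slopes on a sufficiently long time interval.

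The nodes are selected by the following procedure.
\begin{tabbing}
\quad \= \quad \= \quad \= \kill
\> Procedure $MatchObsNodes(G)$\\
\> \> compute a maximum matching of $B(G)$;\\
\> \> $S\leftarrow$ the set of left vertices that are not matched to the copy of $V$;\\
\> \> {\bf for all} top SCCs $C$ with $C\cap S=\emptyset$ {\bf do} add one node of $C$ to $S$;\\
\> \> {\bf return} $S$.
\end{tabbing}
The next lemma is a form of the minimum dedicated sensor formula for linear systems \cite{pequito}. We include its short proof.

\begin{lemma}\label{lem:match}
The smallest size of an admissible set is $\mu(G)$, and $MatchObsNodes(G)$ returns such a set in polynomial time.
\end{lemma}
(Proof) Let $S$ be admissible. Match $V\setminus S$ by $\pi$, and match each top SCC to one of its nodes in $S$. This gives $\nu(G)\ge n-|S|+N$, that is, $|S|\ge\mu(G)$. The set returned by the procedure is admissible by construction. If the maximum matching covers $k$ top SCCs, the second step selects $n-(\nu(G)-k)$ nodes and the third adds at most $N-k$. The total is at most $\mu(G)$. SCCs and maximum matchings are computable in polynomial time.
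\qed

\begin{theorem}\label{thm:main}
Let $G$ be any directed graph, let $\alpha\in(0,1)$, and let $S\subseteq V$.
\begin{itemize}
\item[(a)] If $S$ is not admissible, then no Leaky-ReLU network on $G$ is observable from $S$.
\item[(b)] If $S$ is admissible, then there is a polynomial $P(A,\bvec)$ such that the network is observable from $S$ with horizon $4n^2$ whenever $P(A,\bvec)\ne0$. For every $\bvec$ without zero entries, $P(\cdot,\bvec)$ is a nonzero polynomial.
\end{itemize}
Consequently, $m_{\rm o}(A,\bvec)\ge\mu(G)$ for all parameters, and
\[
m_{\rm o}(A,\bvec)=n+N-\nu(G)
\]
for almost all $(A,\bvec)$. For each fixed $\bvec$ without zero entries, this equality holds for almost all $A$.
\end{theorem}

The proof uses two further lemmas. They correspond to the usual division, for switched systems, between observability along a known mode sequence and discernibility of different mode sequences \cite{babaali}.

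For a sequence $D=(D(1),D(2),\ldots)$ of diagonal matrices, let
\[
\Phi_D(t,s)=D(t)A\,D(t-1)A\cdots D(s+1)A\quad(t>s),\qquad \Phi_D(s,s)=I.
\]
Expanding the product gives
\begin{equation}\label{eq:walk}
\Phi_D(t,s)_{i,j}=\sum_{j=w_s\to\cdots\to w_t=i}\ \prod_{k=s+1}^{t}D_{w_k}(k)\,a_{w_k,w_{k-1}},
\end{equation}
where the sum is over the walks of length $t-s$ from $j$ to $i$. In particular, each entry is zero or a homogeneous polynomial of degree $t-s$ in the weights.

We first treat known slopes. The decomposition into paths and cycles below is Lin's cactus decomposition \cite{lin}; for related work on time-varying linear systems, see \cite{poljak}. Here we need one choice of weights that works for all slope sequences at once.

\begin{lemma}\label{lem:known}
Let $S$ be admissible, and let $\Gamma\subset\R\setminus\{0\}$ be nonempty and compact. There are a set $R\subseteq S\times\rng{0}{n-1}$ with $|R|=n$ and a nonempty open set $\mathcal W\subseteq\R_{>0}^E$ with the following property. The matrix $O(A,D)$ with rows $\evec_i^{\top}\Phi_D(t,0)$, $(i,t)\in R$, is nonsingular for every $A\in\mathcal W$ and all $D(1),\ldots,D(n-1)$ with diagonal entries in $\Gamma$.
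\end{lemma}
(Proof) The edges $(j,\pi(j))$ partition $V$ into paths, each ending at its only node in $S$, and cycles $Z_1,\ldots,Z_r$ disjoint from $S$. Let $V_0$ be the set of nodes on the paths, and let $V_k=V_{k-1}\cup Z_k$. By (A1), the cycles can be numbered so that, for each $k$, there is an edge $(c_k,w_k)\in E$ with $c_k\in Z_k$ and $w_k\in V_{k-1}$. We call it the exit edge of $Z_k$. Let $G_k$ be the graph on $V_k$ formed by the paths, the cycles $Z_1,\ldots,Z_k$, and their exit edges. A walk in $G_k$ can leave a cycle only by its exit edge and cannot return. Hence every node has exactly one shortest walk to $S$ in $G_k$.

By induction on $k$, we construct positive weights on $G_k$ and a set $R_k\subseteq S\times\rng{0}{|V_k|-1}$ of size $|V_k|$ for which the corresponding matrix $O_k(D)$ is nonsingular for all $D$.

For $k=0$, give every edge weight 1. For each node $v\in V_0$, put $(i,t)$ into $R_0$, where $i$ is the end of the path containing $v$ and $t$ is the distance from $v$ to $i$. This row is a nonzero multiple of $\evec_v^{\top}$, so $O_0(D)$ is nonsingular.

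For $k\ge1$, let $n'=|V_{k-1}|$ and $\ell=|Z_k|$. Let the shortest walk from $w_k$ to $S$ in $G_{k-1}$ have length $d\le n'-1$ and end at $i^*$. Keep the previous weights, give the exit edge weight 1, and give every edge of $Z_k$ weight $\lambda$. Set
\[
R_k=R_{k-1}\cup\{(i^*,n'+j):j\in\rng{0}{\ell-1}\}.
\]
The columns indexed by $V_{k-1}$ do not depend on $\lambda$, and in the rows $R_{k-1}$ they form $O_{k-1}(D)$. A walk of length $t$ from $Z_k$ to $S$ uses at most $t-d-1$ edges of $Z_k$. By \eqref{eq:walk}, the entries of row $(i,t)$ in the columns $Z_k$ thus have degree at most $t-d-1$ in $\lambda$, and vanish if $t\le d$. In row $(i^*,n'+j)$, this degree is attained by exactly one walk. It starts at the node $v_j$ that lies $n'+j-d-1$ steps before $c_k$ on $Z_k$, and its coefficient is nonzero. The nodes $v_0,\ldots,v_{\ell-1}$ are distinct.

Multiply the columns $Z_k$ by $\lambda^{-(n'-d-1)}$ and row $(i^*,n'+j)$ by $\lambda^{-j}$, and order these columns as $v_0,\ldots,v_{\ell-1}$. As $\lambda\to\infty$, the resulting matrix converges, uniformly in $D$, to
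\[
\begin{bmatrix}O_{k-1}(D)&0\\ *&\Lambda(D)\end{bmatrix},
\]
where $\Lambda(D)$ is diagonal and nonsingular. The determinant of the limit is continuous and nonzero on the compact set of all sequences $D$. Hence one sufficiently large $\lambda$ works for all $D$, which completes the induction.

Finally, let $R=R_r$, and give weight zero to the edges of $G$ outside $G_r$. By compactness, $O(A,D)$ remains nonsingular for all $D$ when $A$ ranges over a neighborhood of this point in $\R^E$. That neighborhood meets $\R_{>0}^E$ in a nonempty open set.
\qed

We now turn to unknown slopes. The \emph{slope sequence} $D$ of a trajectory is defined by $D_i(t)=1$ if $(A\xvec(t-1)+\bvec)_i\ge0$, and $D_i(t)=\alpha$ otherwise. Then
\begin{equation}\label{eq:affine}
\xvec(t)=D(t)A\xvec(t-1)+\gamma(t),\qquad \gamma(t):=D(t)\bvec .
\end{equation}

\begin{lemma}\label{lem:unknown}
Let $n\ge2$ and $T=4n^2$, and let $S$ satisfy (A1). There is a polynomial $P_1(A,\bvec)$ with the following properties.
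\begin{itemize}
\item[(a)] Suppose that $P_1(A,\bvec)\ne0$ and that two trajectories satisfy $\xvec_S(t)=\bar\xvec_S(t)$ for all $t\in\rng{0}{T}$. Then their slope sequences coincide at $n-1$ consecutive times in $\rng{1}{T}$.
\item[(b)] For every $\bvec$ without zero entries, $P_1(\cdot,\bvec)$ is a nonzero polynomial.
\end{itemize}
\end{lemma}
(Proof) Let $\theta_k=k(2n-2)$, so that $\theta_{2n+1}\le T$. Consider pairs $(D,\bar D)$ of sequences of length $T$ with diagonal entries in $\{\alpha,1\}$, whether or not they arise from trajectories. Call a pair \emph{separated} if, for every $k\in\rng{0}{2n}$, the two sequences differ at some time in $\rng{\theta_k+1}{\theta_k+n-1}$. A pair that is not separated satisfies the conclusion of (a). It therefore suffices to find, for each separated pair, a polynomial $Q$ that satisfies (b) and vanishes whenever the pair arises from two trajectories with equal outputs. We then take $P_1$ to be the product of these finitely many polynomials.

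Fix a separated pair, and let $\gamma(t)=D(t)\bvec$ and $\bar\gamma(t)=\bar D(t)\bvec$.

\medskip\noindent\emph{Step 1: Definition of $Q$.}
By \eqref{eq:affine}, a trajectory with slope sequence $D$ satisfies
\[
\xvec(t)=\Phi_D(t,0)\xvec(0)+\sum_{s=1}^{t}\Phi_D(t,s)\gamma(s).
\]
Equality of the outputs on $\rng{0}{T}$ thus implies
\begin{equation}\label{eq:system}
M\begin{bmatrix}\xvec(0)\\ \bar\xvec(0)\end{bmatrix}+\hvec=\zerovec,\qquad \hvec=\sum_{s=1}^{T}\hvec_s .
\end{equation}
Here $M$ has $2n$ columns, and the rows are grouped into blocks indexed by $t\in\rng{0}{T}$. Block $t$ of $M$ is $[\,\Phi_D(t,0)\ \ {-\Phi_{\bar D}(t,0)}\,]_S$. Block $t$ of $\hvec_s$ is zero for $t<s$, and for $t\ge s$ it is
\[
\bigl(\Phi_D(t,s)\gamma(s)-\Phi_{\bar D}(t,s)\bar\gamma(s)\bigr)_S .
\]
Let $\mathbb F$ be the field of real rational functions of the weights, and let $r\le2n$ be the rank of $M$ over $\mathbb F$. Define $Q(A,\bvec)$ as the sum of the squares of all minors of order $r+1$ of $[\,M\ \ \hvec\,]$. For any real weights, $M$ has rank at most $r$. Hence $Q(A,\bvec)=0$ whenever \eqref{eq:system} has a solution.

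It remains to verify (b) for $Q$. From now on, $\bvec$ is a fixed vector without zero entries and the weights are indeterminates.

\medskip\noindent\emph{Step 2: At least $2n+1$ of the vectors $\hvec_s$ are linearly independent over $\mathbb F$.}
Fix $k\in\rng{0}{2n}$. Choose a node $i$ and a time $\sigma\in\rng{\theta_k+1}{\theta_k+n-1}$ with $D_i(\sigma)\ne\bar D_i(\sigma)$. Let
\[
i=v_d\to v_{d-1}\to\cdots\to v_0\in S
\]
be a shortest path from $i$ to $S$, and put $\tau=\sigma+d$. Since $d\le n-1$, we have $\tau\le\theta_{k+1}$. Let $p\in\rng{0}{d}$ be the smallest index with $D_{v_p}(\tau-p)\ne\bar D_{v_p}(\tau-p)$, and put $s=\tau-p\ge\sigma$.

By \eqref{eq:walk}, the entry of $\hvec_s$ for node $v_0$ in block $\tau$ is a sum over the walks of length $p$ that end at $v_0$. Since $v_0,\ldots,v_p$ are distinct, the monomial $a_{v_0,v_1}\cdots a_{v_{p-1},v_p}$ arises only from the walk $v_p\to\cdots\to v_0$. By the minimality of $p$, its coefficient is
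\begin{equation}\label{eq:coef}
\bigl(\gamma_{v_p}(s)-\bar\gamma_{v_p}(s)\bigr)\prod_{j=0}^{p-1}D_{v_j}(\tau-j),
\end{equation}
where empty products equal 1. This is nonzero because $b_{v_p}\ne0$ and $D_{v_p}(s)\neq\bar D_{v_p}(s)$. Thus the first nonzero block of $\hvec_s$ has its index in $\rng{s}{\tau}\subseteq\rng{\theta_k+1}{\theta_{k+1}}$. These intervals are disjoint for different $k$. The resulting $2n+1$ vectors therefore have different first nonzero blocks and are linearly independent.

\medskip\noindent\emph{Step 3: Contributions from different times cannot cancel.}
Since $r\le2n$, some $\hvec_{s^*}$ lies outside the column space of $M$ over $\mathbb F$. Hence $[\,M\ \ \hvec_{s^*}\,]$ has a nonzero minor of order $r+1$, which necessarily uses the last column. Let its rows lie in the blocks $t_1,\ldots,t_{r+1}$, and let $\Delta_s$ be the same minor with $\hvec_s$ in place of $\hvec_{s^*}$.

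In block $t$, the nonzero entries of $M$ are homogeneous of degree $t$, and those of $\hvec_s$ are homogeneous of degree $t-s$. Therefore $\Delta_s$ is zero or homogeneous of degree
\[
t_1+\cdots+t_{r+1}-s .
\]
These degrees are different for different $s$, and $\Delta_{s^*}\ne0$. It follows that $\sum_s\Delta_s\ne0$. By linearity in the last column, this sum is a minor of $[\,M\ \ \hvec\,]$. Hence $Q(\cdot,\bvec)$ is a nonzero polynomial.
\qed

\medskip\noindent
(Proof of Theorem~\ref{thm:main}) Let $U=V\setminus S$.

We first prove (a). If a node has no path to $S$, its initial state does not affect the output. If (A2) fails, every term of every maximal minor of the columns $U$ of $A$ vanishes. Then there is a vector $\vvec\ne\zerovec$ with $\vvec_S=\zerovec$ and $A\vvec=\zerovec$, and the initial states $\zerovec$ and $\vvec$ give the same output.

We next prove (b). If $n=1$, then $S=V$ and we take $P=1$. Let $n\ge2$, and let $P_1$ be as in Lemma~\ref{lem:unknown}. Apply Lemma~\ref{lem:known} with $\Gamma=\{\alpha,1\}$, and let $P_2(A)$ be the product of $\det O(A,D)$ over the finitely many sequences $D$. This polynomial does not vanish on $\mathcal W$. Let $P_3(A)$ be the minor of $A$ with rows $\pi(U)$ and columns $U$, with $P_3=1$ if $U=\emptyset$. It contains the monomial $\prod_{j\in U}a_{\pi(j),j}$ and is therefore nonzero. Put $P=P_1P_2P_3$. Then $P(\cdot,\bvec)$ is nonzero for every $\bvec$ without zero entries.

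Suppose that $P(A,\bvec)\ne0$ and that two trajectories have equal outputs on $\rng{0}{4n^2}$. Let $\delta(t)=\xvec(t)-\bar\xvec(t)$. By Lemma~\ref{lem:unknown} and \eqref{eq:affine}, there is $\theta\ge0$ with $\theta+n-1\le4n^2$ such that
\[
\delta(t)=D(t)A\,\delta(t-1),\qquad t\in\rng{\theta+1}{\theta+n-1}.
\]
Since $\delta_S(t)=\zerovec$ on $\rng{\theta}{\theta+n-1}$, we obtain $O(A,D')\delta(\theta)=\zerovec$, where $D'(t)=D(\theta+t)$. As $P_2(A)\ne0$, this gives $\delta(\theta)=\zerovec$.

Now suppose that $\delta(t)=\zerovec$ for some $t\in\rng{1}{\theta}$. Injectivity of $\rho$ gives $A\delta(t-1)=\zerovec$. Together with $\delta_S(t-1)=\zerovec$ and $P_3(A)\ne0$, this yields $\delta(t-1)=\zerovec$. By backward induction, $\delta(0)=\zerovec$, which proves (b).

The statements on $m_{\rm o}$ follow from (a), (b), and Lemma~\ref{lem:match}.
\qed

\begin{remark}
There are only finitely many sets $S$. Hence, for almost all parameters, the sets from which the network is observable are exactly the admissible sets.
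\end{remark}

To compare Theorem~\ref{thm:main} with \eqref{eq:old}, we bound $\mu(G)$ in terms of degrees.

\begin{corollary}\label{cor:degree}
Let $G$ have maximum indegree $K\ge1$. Let $\kappa\in\rng{1}{K}$, and suppose that every nonzero outdegree is at least $\kappa$. Then, for almost all parameters,
\[
m_{\rm o}(A,\bvec)=\mu(G)\le N+\left\lfloor\frac{(K-\kappa)(n-N)}{K}\right\rfloor .
\]
\end{corollary}
(Proof) Choose one node in each top SCC and match it to that SCC in $B(G)$. A node of outdegree zero is itself a top SCC, so each of the other $n-N$ nodes has at least $\kappa$ outgoing edges. Keep exactly $\kappa$ of them. The resulting subgraph of $B(G)$ has $\kappa(n-N)$ edges and maximum degree at most $K$. By K\H{o}nig's edge-coloring theorem, it is a union of $K$ matchings. Thus $\nu(G)\ge N+\lceil\kappa(n-N)/K\rceil$, which gives the bound.
\qed

The choice $\kappa=1$ is always allowed and gives \eqref{eq:old}. At the other extreme, if $G$ is strongly connected and all indegrees and outdegrees equal $K$, the bound is 1. The next proposition shows that both extremes occur on one graph, so the exceptional set in Theorem~\ref{thm:main} is needed.

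\begin{proposition}\label{prop:gap}
Let $K,L\ge2$ and $n=KL$. There is a graph with maximum indegree $K$ on which $m_{\rm o}(A,\bvec)=1$ for almost all parameters, while $m_{\rm o}(A,\bvec)$ equals \eqref{eq:old} when all weights are 1.
\end{proposition}
(Proof) Take the graph of \cite[Proposition 5]{sun}, which is observed there from $K$ nodes. It has $L$ layers of $K$ nodes in cyclic order, with all edges from each layer to the next. It is strongly connected and $K$-regular, so Corollary~\ref{cor:degree} gives the first claim. If all weights are 1, then $A$ has rank $L$. As in the proof of Theorem~\ref{thm:main}(a), the columns of $A$ at the unobserved nodes must be linearly independent. Hence $m_{\rm o}(A,\bvec)\ge n-L$. The upper bound \eqref{eq:old} equals $n-\lceil(n-1)/K\rceil=n-L$.
\qed

We finally consider the horizon. An observable linear network is observable with horizon $n-1$, and Takens' theorem for generic smooth systems on compact manifolds uses $2n+1$ samples \cite{takens}. No linear bound holds in the present setting.

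\begin{proposition}\label{prop:horizon}
Let $\ell\ge2$ and $n=3\ell+2$. There are a graph with maximum indegree 2, whose only smallest admissible set is a single node $o$, and a nonempty open set of weights with the following property. For these weights and every $\bvec$, two distinct initial states give the same values $x_o(t)$ for all $t\le\ell(\ell+2)$. In particular, every sufficient horizon exceeds $n^2/9$.
\end{proposition}
(Proof) Take three disjoint directed cycles
\[
p_0\to\cdots\to p_{\ell-1}\to p_0,\qquad q_0\to\cdots\to q_{\ell-1}\to q_0,\qquad r_0\to\cdots\to r_{\ell}\to r_0 .
\]
Add a node $o$ and the edges $(p_0,o)$, $(q_0,o)$, and $(r_0,p_1)$. The set $\{o\}$ is admissible, and every admissible set contains $o$. Let $\lambda_p$ and $\lambda_q$ be the products of the weights on the first two cycles, and consider the open set
\[
\alpha^{\ell}\lambda_p<\lambda_q<\lambda_p .
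\]
We use two initial states that differ only at $p_0$ and $q_0$. Their difference $\delta(t)$ then vanishes on the third cycle at all times, and it vanishes at $p_0$ and $q_0$ unless $\ell$ divides $t$. We arrange that
\begin{equation}\label{eq:cancel}
a_{o,p_0}\delta_{p_0}(k\ell)=\lambda_q^k=-a_{o,q_0}\delta_{q_0}(k\ell),\qquad k\in\rng{0}{\ell+1}.
\end{equation}
The case $k=0$ fixes the initial differences. Choose the two initial values at $q_0$ so large that both stay positive during their first $\ell+1$ rounds of the second cycle. Each round then multiplies their difference by $\lambda_q$, which gives the second equality.

On the first cycle, $x_{p_0}((k+1)\ell)=g(x_{p_0}(k\ell),x_{r_0}(k\ell))$ for a continuous function $g$. For fixed $\xi\ne\bar\xi$, the quotient
\[
\frac{g(\xi,v)-g(\bar\xi,v)}{\xi-\bar\xi}
\]
equals $\lambda_p$ for all sufficiently large $v$, and equals $\alpha^{\ell}\lambda_p$ for all sufficiently negative $v$. It therefore equals $\lambda_q$ for some $v$. We can thus successively choose values of $x_{r_0}(k\ell)$, $k\in\rng{0}{\ell}$, that give the first equality in \eqref{eq:cancel}. These values can be realized simultaneously. Indeed, since $k+k\ell\equiv0\pmod{\ell+1}$, the value $x_{r_0}(k\ell)$ is a bijective function of $x_{r_k}(0)$ alone.

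It follows that $a_{o,p_0}\delta_{p_0}(t)+a_{o,q_0}\delta_{q_0}(t)=0$ for all $t<\ell(\ell+2)$. Hence $\delta_o(t)=0$ for all $t\le\ell(\ell+2)$. Finally, $9\ell(\ell+2)\ge(3\ell+2)^2$.
\qed

\begin{remark}
A nonempty open set is not contained in the zero set of a nonzero polynomial. Therefore, the horizon in Theorem~\ref{thm:main} is optimal up to a constant factor.
\end{remark}

\section{Best-Case Value of the Minimum Number of Control Nodes}
In this section, we examine how much of Theorem~\ref{thm:main} carries over to controllability. Let $G'$ be the graph obtained by reversing every edge of $G$.

\begin{theorem}\label{thm:control}
Let $G$ be any directed graph, and let $S$ be the set of control nodes.
\begin{itemize}
\item[(a)] If $S$ is not admissible in $G'$, then no Leaky-ReLU network on $G$ is controllable from $S$.
\item[(b)] If $S$ is admissible in $G'$, then there is a nonempty open set of weights for which, for every $\bvec$, every state can be steered to every state in $n$ steps.
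\end{itemize}
Consequently, $m_{\rm c}(A,\bvec)\ge\mu(G')$ for all parameters, with equality on a nonempty open set of weights and for every $\bvec$.
\end{theorem}
(Proof) Let $U=V\setminus S$. If (A1) fails in $G'$, some node is not influenced by the inputs. From a fixed initial state, it can then take only countably many values. If (A2) fails in $G'$, the rows of $A_U$ are linearly dependent. Then $\rho^{-1}(\xvec_U(t))-\bvec_U$ lies in a fixed proper subspace for all $t\ge1$. In both cases some target is unreachable, which proves (a).

For (b), let $A_\circ$ be $A$ with the rows in $S$ set to zero. Then $A_\circ^{\top}$ is a weight matrix on the graph obtained from $G'$ by deleting all edges that start in $S$, and $S$ is admissible in that graph. Apply Lemma~\ref{lem:known} to it with $\Gamma=[\alpha,1]$. The weights with $A_\circ^{\top}\in\mathcal W$ form a nonempty open set. Fix such weights, a bias $\bvec$, and an initial state.

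For $\vvec\in\R^R$, use the inputs $u_i(n-1-t)=v_{i,t}$ for $(i,t)\in R$, and set all other inputs to zero. Let $F(\vvec)$ be the resulting state $\xvec(n)$. Every difference quotient of $\rho$ lies in $[\alpha,1]$. Hence the difference of the trajectories for $\vvec$ and $\bar\vvec$ satisfies $\delta(0)=\zerovec$ and
\[
\delta(t)=L(t)A_\circ\delta(t-1)+\sum_{i\in S}\bigl(u_i(t-1)-\bar u_i(t-1)\bigr)\evec_i ,
\]
where $L(t)$ is diagonal with entries in $[\alpha,1]$, and we may take $L_i(t)=1$ for $i\in S$. The coefficient of $v_{i,t}-\bar v_{i,t}$ in $\delta(n)$ is $L(n)A_\circ\cdots L(n-t+1)A_\circ\evec_i$, read as $\evec_i$ when $t=0$. With $D(k)=L(n-k)$, this says that
\[
F(\vvec)-F(\bar\vvec)=L(n)\,O(A_\circ^{\top},D)^{\top}(\vvec-\bar\vvec).
\]
The matrices on the right belong to a compact set of nonsingular matrices. Thus $\|F(\vvec)-F(\bar\vvec)\|\ge c\|\vvec-\bar\vvec\|$ for a constant $c>0$. The continuous map $F$ is therefore injective and has closed image. Since $|R|=n$, its image is also open by Brouwer's invariance of domain theorem. Hence the image is $\R^n$, which proves (b). The last statement follows from Lemma~\ref{lem:match}.
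\qed

For linear networks, controllability for one choice of weights implies controllability for almost all choices. This is false for Leaky-ReLU networks.

\begin{proposition}\label{prop:nodual}
For every $\alpha\in(0,1)$, there are a four-node graph $G$ with $\mu(G')=1$ and a nonempty open set of weights for which $m_{\rm c}(A,\bvec)\ge2$ for every $\bvec$.
\end{proposition}
(Proof) Let $E=\{(j,i):j\in\rng{1}{4},\ i\in\rng{1}{3}\}$. The set $\{4\}$ is admissible in $G'$. Node 4 has no incoming edge in $G$, so it must be a control node. It thus suffices to show that the network is not controllable from $\{4\}$.

Put $z_i=\rho^{-1}(x_i)/a_{i,4}$ for $i\in\rng{1}{3}$. Since $\rho$ is positively homogeneous,
\[
\zvec(t+1)=W\rho(\zvec(t))+x_4(t)\onevec+{\bf c},\qquad W_{i,j}=\frac{a_{i,j}a_{j,4}}{a_{i,4}},\quad c_i=\frac{b_i}{a_{i,4}},
\]
where $\onevec=(1,1,1)^{\top}$. The map $A\mapsto W$ is continuous and onto the set of positive $3\times3$ matrices. It is therefore enough to find a nonempty open set of positive matrices $W$ for which this system is not controllable.

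Let $\varepsilon=(1-\alpha)/4$, and define
\[
H(\zvec)=z_2+z_3-2z_1+\varepsilon|z_2-z_3|,\qquad
W_0=\frac{2}{\varepsilon}\begin{bmatrix}2&2&2\\3&3&3\\1&1&1\end{bmatrix}+\evec_1\evec_1^{\top}.
\]
The function $H$ is Lipschitz, is positively homogeneous, and is unchanged by adding multiples of $\onevec$. Direct substitution gives
\[
H(W_0\yvec)=-2y_1+4|y_1+y_2+y_3| .
\]
We claim that $H(W_0\rho(\zvec))>0$ whenever $\zvec\ne\zerovec$ and $H(\zvec)\ge0$. Let $\yvec=\rho(\zvec)$. If $z_1<0$, then $y_1<0$ and the claim holds. If $z_1\ge0$, then $y_1=z_1$ and $z_2+z_3\ge-\varepsilon(|z_2|+|z_3|)$. Hence
\[
y_2+y_3=\frac{1+\alpha}{2}(z_2+z_3)+\frac{1-\alpha}{2}(|z_2|+|z_3|)\ge\varepsilon(|z_2|+|z_3|),
\]
and $H(W_0\yvec)\ge2z_1+4\varepsilon(|z_2|+|z_3|)>0$. This proves the claim.

The set $\{\zvec:\|\zvec\|=1,\ H(\zvec)\ge0\}$ is compact. For a sufficiently large $\lambda$, the inequality $H(W\rho(\zvec))>2H(\zvec)$ therefore holds on this set for $W=\lambda W_0$, and also for all $W$ in a neighborhood of $\lambda W_0$. For these $W$, homogeneity and the Lipschitz property give
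\[
H(\zvec(t+1))\ge2H(\zvec(t))-\beta\qquad\text{whenever }H(\zvec(t))\ge0,
\]
where $\beta\ge0$ depends on ${\bf c}$ but not on the input. No trajectory can leave the nonempty set $\{\zvec:H(\zvec)\ge\beta\}$. This set does not contain $(1,0,0)^{\top}$, so the network is not controllable.
\qed

\begin{remark}
By Theorem~\ref{thm:main}, the reversed network $(A^{\top},\bvec)$ is observable from node 4 for almost all parameters in this open set. Thus the correspondence between observation and control nodes, used in \cite{sun} for the node sets constructed there, does not extend to all node sets or to the exact minima.
\end{remark}

\section{Extension to Networks with Piecewise-Linear Activation Functions}
The proof of Theorem~\ref{thm:main} uses only that the activation function is injective and has finitely many affine pieces. Consider the network
\[
x_i(t+1)=\rho_i\bigl((A\xvec(t)+\bvec)_i\bigr),\qquad i\in\rng{1}{n},
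\]
where the weights $A\in\R^E$ may have either sign. Assume that each $\rho_i:\R\to\R$ is injective and that its graph is contained in a finite family $\mathcal L_i$ of lines $s\mapsto ds+c$ with $d\ne0$. Let $X_i$ be the finite set of points $s$ at which two distinct lines of $\mathcal L_i$ meet. For Leaky-ReLU, $X_i=\{0\}$.

\begin{theorem}\label{thm:ext}
Theorem~\ref{thm:main} holds for these networks, with the condition that $\bvec$ has no zero entries replaced by the condition that $b_i\notin X_i$ for all $i$.
\end{theorem}
(Proof) Part (a) uses neither the activation functions nor the signs of the weights. For (b), assign to each $s\in\R$ a line of $\mathcal L_i$ through $(s,\rho_i(s))$, and replace slope sequences by the resulting sequences of lines. If node $i$ uses the line $s\mapsto ds+c$ at time $t$, the recursion \eqref{eq:affine} holds with $D_i(t)=d$ and $\gamma_i(t)=db_i+c$.

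In the proof of Lemma~\ref{lem:unknown}, define separated pairs and the index $p$ by disagreement of lines. There are still finitely many pairs, and $\gamma(t)$ is still independent of $A$, so Steps 1 and 3 are unchanged. In Step 2, the coefficient \eqref{eq:coef} is nonzero because all slopes are nonzero and distinct lines of $\mathcal L_{v_p}$ take distinct values at $b_{v_p}\notin X_{v_p}$. Thus, when $P_1(A,\bvec)\neq0$, two trajectories with equal outputs use the same lines at $n-1$ consecutive times. At these times, the terms $\gamma(t)$ cancel in their difference.

Define $P_2$ from Lemma~\ref{lem:known}, with $\Gamma$ equal to the finite set of all slopes, and define $P_3$ as before. The rest of the proof needs only $P_2(A)P_3(A)\ne0$ and the injectivity of the functions $\rho_i$.
\qed

The assumption of nonzero slopes cannot be dropped, since a ReLU network needs at least $n/2$ observation nodes for finite-horizon observability \cite{sunrelu}, even when $\mu(G)=1$.

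\section{Conclusions}
We showed that, for every graph and almost all weights and biases, the minimum number of observation nodes of a Leaky-ReLU network is $n+N-\nu(G)$, and that no choice of parameters allows fewer. This is the same number as for a generic linear network on the same graph. The nonlinearity does affect the horizon, whose worst-case order grows from $n$ to $n^2$. The formula and the upper bound on the horizon also hold for injective piecewise-linear activation functions with finitely many pieces.

For controllability, the formula for the reversed graph gives the exact best-case value on every graph, but it can be exceeded on an open set of weights. We have not determined the minimum number of control nodes for general weights. We also leave open whether the observability formula holds for almost all weights when some biases are fixed at zero.

\begin{thebibliography}{99}
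\bibitem{sun} L. Sun, W.-K. Ching, S. Azuma, and T. Akutsu, ``On the observability and controllability of Leaky-ReLU networks,'' arXiv:2608.09059, 2026.
\bibitem{sunrelu} L. Sun, W.-K. Ching, and T. Akutsu, ``On the number of observation nodes in recurrent neural networks with linear threshold and ReLU functions,'' arXiv:2608.29650, 2026.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, pp. 201--208, 1974.
\bibitem{dion} J.-M. Dion, C. Commault, and J. van der Woude, ``Generic properties and control of linear structured systems: a survey,'' \emph{Automatica}, vol. 39, pp. 1125--1144, 2003.
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol. 473, pp. 167--173, 2011.
\bibitem{pequito} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 303--318, 2016.
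\bibitem{joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' arXiv:1103.1720, 2011.
\bibitem{angulo} M. T. Angulo, A. Aparicio, and C. H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' arXiv:1812.04961, 2018.
\bibitem{albertini} F. Albertini and E. D. Sontag, ``State observability in recurrent neural networks,'' \emph{Syst. Control Lett.}, vol. 22, pp. 235--244, 1994.
\bibitem{bemporad} A. Bemporad, G. Ferrari-Trecate, and M. Morari, ``Observability and controllability of piecewise affine and hybrid systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, pp. 1864--1876, 2000.
\bibitem{babaali} M. Babaali and M. Egerstedt, ``Observability of switched linear systems,'' in \emph{Hybrid Systems: Computation and Control}, Lecture Notes in Computer Science, vol. 2993, Springer, 2004.
\bibitem{poljak} S. Poljak, ``On the gap between the structural controllability of time-varying and time-invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol. 37, pp. 1961--1965, 1992.
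\bibitem{takens} F. Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Mathematics, vol. 898, Springer, 1981, pp. 366--381.
\end{thebibliography}

\end{document}
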